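\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1.1in]{geometry}

\DeclareMathOperator{\fpos}{\mathcal{F\!P}\mathit{os}}
\DeclareMathOperator{\var}{\mathcal{V}\mathit{ar}}
\DeclareMathOperator{\RHS}{\mathit{RHS}}
\DeclareMathOperator{\mgu}{\mathit{mgu}}
\newcommand{\nf}{{\downarrow}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{Short Proofs for Lynch-Morawska Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lynch-Morawska systems, or $LM$-systems, are convergent term rewriting
systems that meet syntactic conditions under which equational
unification takes polynomial time. Hono, Galatage, Gero, Narendran and
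Subburathinam proved that the rules of an $LM$-system have neither left
overlaps nor forward overlaps. We give a shorter proof, which only
compares the root symbol of a term with that of its normal form.

The same authors proved that the \emph{cap problem} is undecidable for
$LM$-systems. We give a shorter proof of this theorem too, by a
reduction from the Post correspondence problem with three rule schemas.
\end{abstract}

\section{Introduction}

Equational unification is undecidable in general, so it is useful to
have conditions on the axioms that make it tractable. Lynch and
Morawska~\cite{LM} found syntactic conditions that yield a
polynomial-time algorithm. Their version for convergent rewrite systems
was studied in~\cite{GBN} and by Hono, Galatage, Gero, Narendran and
Subburathinam~\cite{HGGNS}, who call the resulting systems
\emph{$LM$-systems}. The paper~\cite{HGGNS} has two main results: every
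$LM$-system is non-overlapping, and the cap problem of protocol analysis
is undecidable for $LM$-systems. We reprove both in full. The proofs
in~\cite{HGGNS} are the only earlier ones we know.

In~\cite{HGGNS} the absence of overlaps comes at the end of a chain of
twelve statements (4.2--4.13). These show that reduction sequences
commute with the normalization of arguments, that a root symbol cannot
return once it is lost, and that reductions decompose along outermost
distinguishing positions. Non-root left overlaps and forward overlaps are then
excluded separately. Our proof, in Section~4, does not analyze reduction
sequences. It asks only whether a term has the same root as its normal
form. An instance of a left-hand side never does, while an instance of
any other non-variable subterm of a rule always does, so the two cannot
be equal. The starting point, Lemma~\ref{lem:rule}, is a special case of
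Corollary~4.5 of~\cite{HGGNS}, and we prove it with their argument on
right-hand-side critical pairs. Overlaps of two left-hand sides at the
root are also handled as in their Corollary~4.6. The new step is the
short descent in Theorem~\ref{thm:main}, which replaces their
statements 4.7--4.13. Like them, we use the characterization of
forward-closed systems from~\cite{BGLN}.

The undecidability proof in~\cite{HGGNS} simulates reversible
two-counter machines with twelve rule schemas and a step counter. In
Section~5 we use the Post correspondence problem and three schemas, and
need neither reversibility nor a counter. From~\cite{HGGNS} we keep the
idea of giving each transition its own unary symbol, which the intruder
applies to a configuration. Coding Post's problem by unary symbols is
standard. Variants of that problem have been used to show that deduction
is undecidable for other classes of convergent systems, by Bunch et
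al.~\cite[Lemma~4.1]{BDEMR}, who credit a similar proof to the report
version of~\cite{ANR}, and by Damanik and Tiu~\cite[Theorem~6.16]{DT}.
The point of our encoding is that the $LM$-conditions are easy to verify
for it. In particular, one counting argument gives both the absence of
subterm collapse and the soundness of the reduction.

\section{Notation and Preliminaries}

Our terminology for rewriting is that of~\cite{BN}. The root symbol of a
term $t$ is $t(\epsilon)$, its set of non-variable positions is
$\fpos(t)$, and its subterm at position $p$ is $t|_p$. Every rule
$l \to r$ satisfies $\var(r) \subseteq \var(l)$. Rules are taken up to
renaming of variables. Whenever we unify parts of two rules, which may be
two copies of one rule, their variables are first made disjoint.

A system $R$ is \emph{convergent} if it is terminating and confluent. We
then write $t\nf$ for the normal form of $t$. An \emph{innermost redex}
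is a reducible term all of whose proper subterms are irreducible. The
system is \emph{right-reduced} if its right-hand sides are irreducible,
and \emph{almost-left-reduced} if all proper subterms of its left-hand
sides are irreducible. It is \emph{subterm-collapsing} if $s =_R t$ for
some term $s$ and some proper subterm $t$ of $s$.

\begin{defn}
Let $l_1 \to r_1$ and $l_2 \to r_2$ be rules of $R$, possibly the same.
They have a \emph{left overlap} at $p \in \fpos(l_1)$ if $l_1|_p$ and
$l_2$ are unifiable, where $p = \epsilon$ is allowed only for distinct
rules. They have a \emph{forward overlap} at $p \in \fpos(r_1)$ if
$r_1|_p$ and $l_2$ are unifiable. $R$ is \emph{non-overlapping} if it
has no overlap of either kind.
\end{defn}

As in~\cite{LM,HGGNS}, we fix a reduction order that orients the rules
and is total on ground terms, and compare equations as multisets of
their two sides. An equation is \emph{redundant} in $R$ if each of its
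ground instances follows from smaller ground instances of rules of $R$.

\subsection{Paramodulation}

Let $s \approx t$ be a rule of $R$ read in either direction, let
$l \to r \in R$, and let $\sigma = \mgu(s|_p, l)$ with $p \in \fpos(s)$.
\emph{Paramodulation} infers $\sigma(s[r]_p) \approx \sigma(t)$. If all
equations inferred in this way are redundant, $R$ is \emph{saturated by
paramodulation}.

\section{Forward Closures}

A forward overlap at $p$ with most general unifier $\sigma$ produces the
rule $\sigma(l_1) \to \sigma(r_1[r_2]_p)$. A convergent system $R$ is
\emph{forward-closed} if every rule so produced is already in $R$ or is
redundant in $R$. In particular, a convergent system without forward
overlaps is forward-closed. We need the following theorem of Bouchard,
Gero, Lynch and Narendran, in the ``only if'' direction.

\begin{theorem}[\cite{BGLN}]\label{thm:fc}
For a convergent system $R$, being forward-closed is equivalent to
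having $t \to_R t\nf$, in a single step, for all innermost redexes $t$.
\end{theorem}

\section{Lynch-Morawska Conditions}

Let $l_1 \to r_1$ and $l_2 \to r_2$ be rules with
$\tau = \mgu(r_1, r_2)$. If $\tau(l_1) \neq \tau(l_2)$, the equation
$\tau(l_1) \approx \tau(l_2)$ is a \emph{right-hand-side critical pair}.
The set $\RHS(R)$ consists of these equations and the rules of $R$. Its
members are taken up to renaming and up to exchange of their sides. The
\emph{root pair} of $s \approx t$ is the unordered pair
$\{s(\epsilon), t(\epsilon)\}$. A set of equations is
\emph{quasi-deterministic} if
\begin{enumerate}
\item no side of an equation is a variable,
\item the two sides of each equation have different roots, and
\item distinct equations have distinct root pairs.
\end{enumerate}

An \emph{$LM$-system} is a convergent, forward-closed, right-reduced,
almost-left-reduced and non-subterm-collapsing system $R$ such that
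$\RHS(R)$ is quasi-deterministic.

In this section $R$ is an $LM$-system, although we shall not use that it
is almost-left-reduced or non-subterm-collapsing. For a non-variable term
$t = f(t_1, \ldots, t_n)$, put
\[ t^\circ = f(t_1\nf, \ldots, t_n\nf), \]
and say that $t$ \emph{keeps its root} if $t\nf$ has root $f$. The first
lemma restates Theorem~\ref{thm:fc} in these terms.

\begin{lemma}\label{lem:root}
Let $t$ be a non-variable term. If $t$ keeps its root, then
$t\nf = t^\circ$. Otherwise $t^\circ = \theta(l)$ and $t\nf = \theta(r)$
for some rule $l \to r$ and some substitution $\theta$.
\end{lemma}

\begin{proof}
If $t^\circ$ is irreducible, then it equals $t\nf$, and $t$ keeps its
root. If not, $t^\circ$ is an innermost redex and rewrites to $t\nf$ in
one step. This step is at the root, so it changes the root symbol.
\end{proof}

Next we show that, once a rule applies to a term, the same rule produces
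the normal form of that term.

\begin{lemma}\label{lem:rule}
For every rule $l \to r$ and substitution $\sigma$ there is a
substitution $\theta$ such that
\[ \sigma(l)^\circ = \theta(l) \qquad\text{and}\qquad
   \sigma(l)\nf = \sigma(r)\nf = \theta(r). \]
In particular, no instance of a left-hand side keeps its root.
\end{lemma}

\begin{proof}
Let $t = \sigma(l)\nf = \sigma(r)\nf$, and let $f$, $g$, $h$ be the
roots of $l$, $r$, $t$. Thus $f \neq g$.

Suppose that $h \neq g$. Lemma~\ref{lem:root}, applied to $\sigma(r)$,
gives a rule $l_2 \to r_2$ such that $l_2$ has root $g$ and $t$ is an
instance of $r_2$. We find an equation in $\RHS(R)$ with one side rooted
in $f$ and the other an instance of $l_2$. If $h = f$, take
$r_2 \approx l_2$. If $h \neq f$, Lemma~\ref{lem:root}, applied to
$\sigma(l)$, gives a rule $l_1 \to r_1$ such that $l_1$ has root $f$ and
$t$ is an instance of $r_1$. Then $r_1$ and $r_2$ are unifiable, and we
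take the right-hand-side critical pair of the two rules. In both cases
the equation has root pair $\{f,g\}$, so it is $l \approx r$. Comparing
the sides rooted in $g$, we see that $r$ is an instance of $l_2$. This
is impossible, since $R$ is right-reduced.

Hence $h = g \neq f$. By Lemma~\ref{lem:root}, $\sigma(l)^\circ$
rewrites to $t$ at the root. The rule used has sides rooted in $f$ and
$g$, so it is $l \to r$.
\end{proof}

The main result now follows by carrying these equalities down to the
subterms of the rule.

\begin{theorem}\label{thm:main}
Every $LM$-system is non-overlapping.
\end{theorem}

\begin{proof}
Let $l \to r$ be a rule, let $\sigma$ be any substitution, and take
$\theta$ from Lemma~\ref{lem:rule}. We claim that
\begin{equation}\label{eq:descent}
  \sigma(v)\nf = \theta(v)
\end{equation}
whenever $v$ is a subterm of $r$ or a proper subterm of $l$. For $r$
itself and for the arguments of $l$, this is Lemma~\ref{lem:rule}.
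Suppose that \eqref{eq:descent} holds for $v = f(v_1, \ldots, v_n)$.
Then $\sigma(v)$ keeps its root, so Lemma~\ref{lem:root} gives
\[ f(\sigma(v_1)\nf, \ldots, \sigma(v_n)\nf) = \sigma(v)\nf
   = f(\theta(v_1), \ldots, \theta(v_n)). \]
Thus \eqref{eq:descent} holds for each $v_i$, and the claim follows by
induction on the depth of $v$ in the rule.

If such a $v$ is not a variable, then $\sigma(v)$ keeps its root
by~\eqref{eq:descent}, and so it is not an instance of a left-hand side.
As $\sigma$ was arbitrary, there is no forward overlap, and no left
overlap below the root.

Finally, let $l_1 \to r_1$ and $l_2 \to r_2$ be rules with
$\sigma(l_1) = \sigma(l_2)$. Then $l_1$ and $l_2$ have the same root. By
Lemma~\ref{lem:rule}, $r_1$ and $r_2$ both have the root of
$\sigma(l_1)\nf$. The rules therefore have the same root pair, and they
coincide.
\end{proof}

We also recover the consequence drawn in~\cite[Corollary~4.15]{HGGNS}.

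\begin{corollary}
$LM$-systems are saturated by paramodulation.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, the only inferences apply a rule at the root
of its own left-hand side. Their conclusions have the form $t \approx t$
and are redundant.
\end{proof}

\section{The Cap Problem Modulo LM-Systems}

The cap problem~\cite{ANR} asks whether an intruder can obtain a secret
by applying function symbols to known messages. We use the form given
in~\cite{HGGNS}.

\medskip
\noindent\textbf{Instance:} A finite $LM$-system $R$, a finite set $S$
of ground terms, and a ground term $M$.

\smallskip
\noindent\textbf{Question:} Are there a cap term
$C(\diamond_1, \ldots, \diamond_m)$ and $s_1, \ldots, s_m \in S$ with
$C(s_1, \ldots, s_m) \to_R^* M$?
\medskip

A \emph{cap term} is built from function symbols and holes $\diamond_j$.
It must contain at least one hole, since otherwise $C = M$ would always
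do. One may also limit the symbols available to the intruder. The proof
below works for every such limitation that leaves the control symbols,
defined next, available. If the constant $0$ is withheld, the presence
of a hole is automatic.

An instance $P$ of the Post correspondence problem is a list
$(u_1, v_1), \ldots, (u_n, v_n)$ of pairs of non-empty words over
$\{a, b\}$. A \emph{solution} is a sequence $i_1, \ldots, i_m$ with
$m \geq 1$ and $u_{i_1} \cdots u_{i_m} = v_{i_1} \cdots v_{i_m}$. It is
undecidable whether $P$ has a solution~\cite{Post}.

Given $P$, take a constant $0$, binary symbols $c$ and $d$, unary
symbols $a$ and $b$, and unary \emph{control symbols}
$f_1, \ldots, f_n, g_a, g_b, h_a, h_b$. For a word $w = k_1 \cdots k_m$
of unary symbols, $w(t)$ stands for $k_1(\cdots k_m(t) \cdots)$. The
system $R_P$ has the following rules, for $1 \le i \le n$ and
$\alpha \in \{a, b\}$:
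\begin{align}
 f_i(c(x, y)) &\to c(u_i(x), v_i(y)), \tag{R1}\\
 g_\alpha(c(\alpha(x), \alpha(y))) &\to d(x, y), \tag{R2}\\
 h_\alpha(d(\alpha(x), \alpha(y))) &\to d(x, y). \tag{R3}
\end{align}
The first schema builds two words, and the other two erase them as long
as they agree. We state the theorem now and prove it after four claims.

\begin{theorem}\label{thm:cap}
The cap problem is undecidable for $LM$-systems. This holds even when
both sides of every rule are linear, $S = \{c(0,0)\}$ and $M = d(0,0)$.
\end{theorem}

All the $LM$-conditions but one can be read off the rules.

\begin{claim}\label{cl:syntax}
$R_P$ is convergent, forward-closed, right-reduced and
almost-left-reduced, and $\RHS(R_P)$ is quasi-deterministic.
\end{claim}

\begin{proof}
Each rule has its own control symbol at the root of its left-hand side,
and control symbols occur nowhere else. A lexicographic path order, for
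a total precedence with the control symbols on top, therefore orients
the rules. For the same reason $R_P$ is non-overlapping, right-reduced
and almost-left-reduced. Being terminating and non-overlapping, it is
convergent and forward-closed.

The root pair of a rule consists of its control symbol and one of $c,d$.
Two distinct rules have at most one right-hand-side critical pair, and
its root pair consists of their two control symbols. A rule has none
with its own copy, because unifying the right-hand sides identifies the
two copies of $x$ and the two copies of $y$. All three conditions of
quasi-determinism follow.
\end{proof}

A \emph{move} leads from an irreducible term $t$ to $k(t)\nf$, where $k$
is a unary symbol. If $k(t)$ is reducible, it is an instance of a
left-hand side. The corresponding instance of the right-hand side is
irreducible, as it consists of subterms of $t$ below non-control
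symbols. So there are four types of move:
\begin{center}
\begin{tabular}{clll}
type & & root & size \\ \hline
1 & an application of (R1) & from $c$ to $c$ & increases \\
2 & an application of (R2) & from $c$ to $d$ & decreases \\
3 & an application of (R3) & from $d$ to $d$ & decreases \\
4 & $k(t)$ is irreducible & from any to unary & increases
\end{tabular}
\end{center}
The column of roots shows that \emph{the type never decreases along a
sequence of moves}. The next claim reduces both subterm collapse and
arbitrary caps to such sequences.

\begin{claim}\label{cl:moves}
Let $t = s|_p$ and $s =_{R_P} t'$. If $t$ and $t'$ have equally many
occurrences of binary symbols, then a sequence of $|p|$ moves leads from
$t\nf$ to $t'\nf$.
\end{claim}

\begin{proof}
Each side of each rule contains one binary symbol, one $x$ and one $y$.
Hence $=_{R_P}$ preserves the number of binary symbols, and $s$ has none
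outside $t$. Thus $s = w(t)$ for a word $w$ of $|p|$ unary symbols.
Normalize $t$, and then apply the letters of $w$ from the inside out,
normalizing after each. The result is $s\nf = t'\nf$.
\end{proof}

\begin{claim}\label{cl:collapse}
$R_P$ is not subterm-collapsing.
\end{claim}

\begin{proof}
If $s =_{R_P} s|_p$ with $p \neq \epsilon$, Claim~\ref{cl:moves} gives a
non-empty cycle of moves. Types never decrease, so all moves on the
cycle have the same type. Then they all increase the size or all
decrease it, which is absurd.
\end{proof}

\begin{claim}\label{cl:correct}
$P$ has a solution if and only if the instance
$(R_P, \{c(0,0)\}, d(0,0))$ of the cap problem is positive.
\end{claim}

\begin{proof}
$(\Rightarrow)$ Let $i_1, \ldots, i_m$ be a solution, with common word
$z = \alpha_1 \cdots \alpha_q$. Then
\[ h_{\alpha_q} \cdots h_{\alpha_2}\, g_{\alpha_1}\,
   f_{i_1} \cdots f_{i_m}(c(0,0))
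   \;\to^*\;
   h_{\alpha_q} \cdots h_{\alpha_2}\, g_{\alpha_1}(c(z(0), z(0)))
   \;\to^*\; d(0,0). \]

$(\Leftarrow)$ Some term containing $c(0,0)$ reduces to $d(0,0)$. By
Claim~\ref{cl:moves}, a sequence of moves leads from $c(0,0)$ to
$d(0,0)$. Its last move has type 2 or 3, so it consists of $m \geq 0$
moves of type~1 followed by at least one move of type 2 or 3. The moves
of type~1 reach a term
\[ c(u_{i_1} \cdots u_{i_m}(0),\; v_{i_1} \cdots v_{i_m}(0)). \]
Each later move deletes the same first letter from both words, and both
words end up empty. So they are equal and non-empty, and
$i_1, \ldots, i_m$ is a solution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cap}]
The system $R_P$ is linear and computable from $P$. It is an $LM$-system
by Claims~\ref{cl:syntax} and~\ref{cl:collapse}. By
Claim~\ref{cl:correct}, the construction is a many-one reduction from
the Post correspondence problem.
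\end{proof}

\end{document}
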